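# Well-Conditioned Gradient Noise Does Not Limit SGD on the Hypercube

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barzilai and Shamir (2026) prove lower bounds for vanilla SGD on multi-index models under a bound on the *gradient condition number*. They observe that this number appears to diverge in the known constructions where SGD learns parities. We show that on the Boolean cube, which meets their distributional assumptions, SGD with an optimal condition number can do anything that fits in the memory of its weights, up to symmetry and a polynomial slowdown.

Take any width $m\le d$ and any efficient streaming learner for a multi-index class that uses $s$ bits of memory. We construct an activation for which SGD on a randomly initialized two-layer network reproduces the learner. The condition number is $O(m)$, the population gradient is negligible throughout, and each weight needs $O(\log d+s/(md))$ bits. Consequently, $B$-bit weights suffice to learn all parities in polynomial time once $mB\ge Cd$ and $B\ge C\log d$, and the first condition is tight up to the constant. Moreover, a single neuron with $O(\log d)$-bit weights learns targets of information exponent $k$ in $d^{k/2+O(1)}$ steps, in contrast with the Gaussian lower bound of $d^{k-1}$.

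## 1 Introduction

Lower bounds for stochastic gradient descent (SGD) are usually argued through statistical queries (SQ; Kearns, 1998), although SGD is not an SQ algorithm. Parities show the difference. They are exponentially hard for SQ algorithms. Yet Abbe and Sandon (2020) and Abbe et al. (2021) built networks, with handcrafted wiring and initial weights, on which SGD learns them in polynomial time. A lower bound for SGD itself therefore needs a hypothesis that excludes such networks.

Barzilai and Shamir (2026) propose one: the stochastic gradients should have a bounded condition number. For sub-Gaussian inputs, including the uniform distribution on the cube, they show that a bounded condition number, small steps and weak population gradients keep the first layer from aligning with the target.

For Gaussian inputs and the correlation loss, they deduce bounds on the loss. A periodic target needs $\exp(d^{1/3})$ steps, and a target of information exponent $k$ needs $\tilde\Omega(d^{k-1})$ steps. For two-layer networks, the only assumption on the activation concerns the size of its derivative. They suggest that these results apply to other input distributions, and they point out that the condition number appears to diverge in the networks that learn parities. This raises a question:

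> *How much hardness does a bounded gradient condition number imply when the inputs are not Gaussian?*

We answer it on the cube, for their two-layer predictor $\sum_{i\le m}\sigma(\langle w_i,x\rangle)$.

- In Section 3, we show that their periodic lower bound becomes false when the Gaussian inputs and initialization are replaced by random signs. This first example needs very high numerical precision.
- In Section 4, we give our main result. SGD with the squared loss and an optimal condition number simulates any efficient streaming learner, with a fixed polynomial slowdown. The weights occupy $O(s+md\log d)$ bits in total. Thus a lower bound based on these assumptions alone must be a time–memory lower bound for general streaming learners.
- In Section 5, we give two applications. Parities are learnable in polynomial time at the threshold $mB=\Theta(d)$. At logarithmic precision this is width $\Theta(d/\log d)$, which is narrower than the input. Parities of degree $k$ are learnable in $d^{O(1)}(d/m)^{k/2}$ steps. For large $k$, this is below the information-exponent bound at every width that the bound covers.

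Our activations are artificial, and we claim nothing about ReLU or other standard choices. No theorem of Barzilai and Shamir is contradicted.

**Related work.** The closest results are the emulations of Abbe and Sandon (2020) and Abbe et al. (2021), whose networks contain a circuit for the emulated algorithm. Ours has one hidden layer, no biases and random initial weights, and it may be a single neuron. It also keeps its gradient noise non-degenerate in every direction of the hidden layer.

Abbe and Boix-Adserà (2022) show that symmetry limits what randomly initialized fully connected networks can learn, which is why we consider classes closed under signed permutations. Shoshani and Shamir (2025) prove that parities are hard for perturbed gradient descent on ReLU networks. Chen, Liang and Wang (2026) separate ordinary SGD on deep ReLU networks from fixed feature maps. Our matching lower bound is a direct application of Raz (2016).

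Several ingredients are classical: storing data in the digits of a real number (Siegelmann and Sontag, 1995), designing an activation for a purpose (Maiorov and Pinkus, 1999), finding the axes of a cube from fourth moments (Frieze, Jerrum and Kannan, 1996), and the randomized Kaczmarz iteration (Strohmer and Vershynin, 2009).

## 2 Setting and Preliminaries

**Data and predictor.** Throughout, $d$ is odd and sufficiently large, and $1\le m\le d$. Inputs $x$ are uniform on $\{\pm1\}^d$, with labels $y=f^\star(x)\in\{\pm1\}$. The predictor is
$$f_W(x)=\sum_{i=1}^m\sigma(\langle w_i,x\rangle),$$
where $\sigma$ is continuous and piecewise linear, and $\sigma'$ is its right derivative. We write $\chi_S(x)=\prod_{j\in S}x_j$, and $\odot$ for the entrywise product.

**Standard SGD.** Except in Proposition 1, the loss is $\ell=\frac12(f_W(x)-y)^2$, with expectation $\mathcal L(W)$. Each step uses one fresh example and the same step size:
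$$w_{i,t}=w_{i,t-1}+\eta\,\bigl(y_t-f_{W_{t-1}}(x_t)\bigr)\,\sigma'(\langle w_{i,t-1},x_t\rangle)\,x_t .$$
In *$B$-bit SGD*, each weight is a $B$-bit fixed-point number, rounded at initialization and after each step.

**Gradient condition number.** We call $\sigma$ *regular* if $|\sigma|\le 3/m$ and, for some $G_1>0$,
$$G_1/2\le|\sigma'(z)|\le G_1\quad\text{for all }z.$$
A regular activation satisfies Assumption 4 of Barzilai and Shamir with $K_\sigma=4$. It also satisfies their Assumption 3, since $\|\nabla_{Wx}\ell\|\le G:=4G_1\sqrt m$ for all $W$ and $x$. Their condition number is
$$\kappa_T=\frac{G^2}{\min_{t<T}\lambda_{\min}\bigl(\mathbb E_x[\nabla_{Wx}\ell\;\nabla_{Wx}\ell^\top]\big|_{W=W_t}\bigr)} .$$
The matrix in the denominator is $m\times m$ and has trace at most $G^2$, so $\kappa_T\ge m$ for every predictor.

**Two regimes.** Let $\tilde w_1,\dots,\tilde w_m\sim\mathcal N(0,I_d/d)$ be independent. Our main result holds in each of the following regimes.

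- **(L) Large steps.** The initialization is $w_{i,0}=\tilde w_i$, and $G_1=1$.
- **(S) Small steps.** The initialization is $\tilde w_i$ rounded to a grid of mesh at most $d^{-2}$. The horizon $T$ satisfies $\eta GT\le d^{-2}$.

In regime (S), dividing the loss by $G$ gives gradient bound $1$ and step size at most $d^{-2}$. This meets the step-size condition of Barzilai and Shamir whenever their width condition holds.

**Streaming learners.** A learner of *size* $N$ has at most $N$ control states and $s\le N$ memory bits. Its control state determines its next action. It may branch on one memory bit, write one memory bit, copy a fresh example into its first $d+1$ bits, or halt. A Turing machine with $s$ bits of tape is such a learner, with $N=\mathrm{poly}(s)$.

When the learner halts in state $q$, a fixed part of its memory encodes a matrix $\hat U\in\{-N,\dots,N\}^{p\times d}$ in binary. Its hypothesis is $x\mapsto\phi_q(\hat Ux)$, where $\phi_q:\mathbb Z^p\to\{\pm1\}$. It *$(\epsilon,\delta)$-learns $\mathcal F$ in time $R$* if, for every $f^\star\in\mathcal F$, with probability at least $1-\delta$ it halts within $R$ steps with classification error at most $\epsilon$.

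## 3 Computing Underneath the Noise

A bounded condition number forces every neuron to keep moving, which seems to rule out storing data. On the cube, however, inner products with integer vectors are integers. Motion by multiples of an integer $P$ is therefore invisible modulo $P$.

**Registers.** Suppose that each neuron holds $J$ *registers* $\omega_1,\dots,\omega_J\in\mathbb Z^d$, initially zero, with $\|\omega_j\|_1\le Z$. On input $x$ it sees the *readings* $\zeta=(\langle\omega_j,x\rangle)_{j\le J}$. A *rule* specifies an output $F(\zeta)\in\mathbb R$ and *multipliers* $\mu(\zeta)\in\{-Z,\dots,Z\}^J$. One step of the *register process* is
$$\omega_j\leftarrow\omega_j+\rho\,\mu_j(\zeta)\,x. \tag{1}$$
Here $\rho$ is an integer shared by all neurons, which plays the role of the loss derivative.

**Packing registers into one weight vector.** Let $P=(2Z+1)^J$ and $\mathrm{enc}(\zeta)=\sum_j(2Z+1)^{j-1}\zeta_j$. This is a bijection from $\{-Z,\dots,Z\}^J$ to the integers in $(-P/2,P/2)$. For $n\in\mathbb Z$, let $\mathrm{dec}(n)$ be the vector whose encoding is congruent to $n$ modulo $P$.

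Say that $\Omega\in\mathbb Z^d$ *represents* the registers if $\Omega\equiv\sum_j(2Z+1)^{j-1}\omega_j \pmod P$. In that case $\mathrm{dec}(\langle\Omega,x\rangle)=\zeta$, and
$$\Omega\leftarrow\Omega+\rho\,\bigl(\mathrm{enc}(\mu(\zeta))\pm2P\bigr)\,x \tag{2}$$
carries out (1) with either sign. The factor in parentheses has magnitude between $3P/2$ and $5P/2$, even when all multipliers vanish. We will make it proportional to the slope of the activation. This already gives a counterexample for the correlation loss $-yf_W(x)$.

**Proposition 1.** *Let $m=1$, let $w_0\in\{\pm1/\sqrt d\}^d$, and use the correlation loss with $\eta=d^{-3/2}$. There are $a>0$ and an activation with $\frac12\le|\sigma'|\le1$ such that the following holds. For every $f^\star=\pm\chi_S$, with probability at least $1-2^{-d}$, the predictor after $2d+2$ steps equals $af^\star$. With $G=1$, the condition number is at most $4$.*

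Parities are periodic single-index functions, since $\chi_S(x)=\cos\bigl(\frac\pi2(\langle\mathbf 1_S,x\rangle-|S|)\bigr)$. The periodic bound of Barzilai and Shamir is relative to the norm of the predictor, so its analogue on the cube fails. The proof is in Appendix A. It uses numbers of $O(d^2\log d)$ bits.

**Working at low precision.** With $O(\log d)$ bits, a neuron has only a constant number of registers. These must be erased and reused, and neurons must share data. Three observations make this possible with the squared loss.

First, when the network's output has a constant offset, repeating (1) accumulates an average of the form $\mathbb E_x[\mu_j(\zeta)x]$. If this average is an integer vector, rounding later readings removes the sampling error exactly. Cubic multipliers then give entrywise products of stored vectors.

Second, a small linear term in one neuron's output enters the update of every other neuron. This lets neurons communicate.

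Third, the signs in (2) are free. Choosing them at random along the real line decorrelates the neurons and makes the population gradient negligible.

## 4 General Simulation Theorem

**Theorem 2.** *There is a universal constant $C$ such that the following holds for all fixed $c,p$ and all sufficiently large odd $d$. Let $d\le N\le d^c$ and $1\le R\le d^c$. Let $\mathcal F$ be a class of at most $2^N$ functions that is closed under signed permutations of the coordinates. Suppose that a learner of size $N$ with $s$ memory bits $(\epsilon,\delta)$-learns $\mathcal F$ in time $R$.*

*Then for every $m\le d$ and each of the regimes (L) and (S), there are a regular activation, a step size, and integers*
$$T\le N^CR,\qquad B=O\Bigl(\log d+\frac{s}{md}\Bigr)$$
*with the following property. For every $f^\star\in\mathcal F$, with probability at least $1-\delta-1/d$, there is a time $\tau\le T$ such that:*

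1. *$\Pr_x\bigl[|f_{W_t}(x)-f^\star(x)|>1/d\bigr]\le\epsilon$ for all $\tau\le t\le T$;*
2. *$\kappa_\tau\le640\,m$;*
3. *$\|\nabla\mathcal L(W_t)\|_F\le G/T$ for all $t<\tau$.*

*This holds both in exact arithmetic and for $B$-bit SGD. The activation has $2^{O(B)}$ linear pieces on an interval containing all the preactivations. The constants in $O(\cdot)$ depend only on $c$ and $p$.*

The proof is in Appendix B. The activation depends on the learner, the class, $m$ and $d$, but not on the target.

Up to time $\tau$, the trajectory has the features that Barzilai and Shamir associate with failure. The condition number is optimal up to a constant. The population gradient is far below the scale $G/\sqrt T$ at which drift competes with noise. In regime (S), the weights move by at most $d^{-3/2}$ in Frobenius norm. Nevertheless, the network has learned the target at time $\tau$.

The use of memory is essentially optimal. Indeed, $B$-bit SGD carries $mdB$ bits from one example to the next, and the theorem needs only $mdB=O(s+md\log d)$.

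## 5 Applications

The proofs for this section are in Appendix C.

### 5.1 A Tight Threshold for Periodic Functions

**Theorem 3.** *There are universal constants $C,\alpha>0$ such that the following hold.*

*(a) For every $m\le d$ and in both regimes, conclusions 1–3 of Theorem 2 hold for all targets $\pm\chi_S$, with $\epsilon=0$, probability at least $1-2/d$, and*
$$T\le d^C,\qquad B\le C\max(\log d,\ d/m).$$

*(b) Let $mB\le d/25$ and let $S\subseteq[d]$ be uniformly random. Run $B$-bit SGD on $\chi_S$ with any activation, loss, step size and initialization that are independent of $S$. With probability at least $1-2^{-\alpha d}$,*
$$\bigl|\mathbb E_x[f_{W_t}(x)\chi_S(x)]\bigr|\le2^{-\alpha d}\,\|f_{W_t}\|_{L_2}\quad\text{for all }t\le2^{\alpha d}.$$

For every $m\le d/\log d$, the least precision at which some activation permits polynomial-time learning is therefore $B=\Theta(d/m)$. Part (b) does not involve the condition number, and part (a) makes it as small as possible. So requiring well-conditioned noise changes the threshold by at most a constant factor. At $m=\lceil d/\log d\rceil$, the activation has polynomially many relevant pieces.

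### 5.2 Beating the Information Exponent

On the cube, the information exponent is the least positive degree of a nonzero Fourier coefficient. For $\chi_S$ it is $|S|$.

**Theorem 4.** *There is a universal constant $C$ such that the following holds for every fixed $k$ and sufficiently large odd $d$. For every $m\le d$ and in both regimes, conclusions 1–3 of Theorem 2 hold for all targets $\pm\chi_S$ with $|S|=k$, with $\epsilon=0$, probability at least $1-2/d$, and*
$$T\le d^C(d/m)^{k/2},\qquad B=O_k(\log d).$$

For comparison, let $m=d^\beta$ and $\kappa=\Theta(m)$. The Gaussian bound of Barzilai and Shamir for general predictors is $(d/\tilde\Theta(\kappa m))^{k-1}$. It requires $d\gtrsim\kappa^2m^2$, so $\beta\le1/4$. Its exponent is $(1-2\beta)(k-1)$, whereas ours is $(1-\beta)k/2+C$. The difference is at least $k/8-C-1$ over this whole range, which includes a single neuron. Our $C$ is large, so the separation holds only for $k$ above an absolute constant.

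## 6 Discussion and Some Open Questions

On the cube, a bounded gradient condition number does not exclude networks that emulate Gaussian elimination. It does not do so even together with random initialization, one hidden layer, small width and small steps. Lower bounds for discrete data that go beyond time–memory arguments need some further hypothesis.

Our construction points to two candidates. The first is smoothness. In regime (S) the steps are short, but the activation is steep and oscillates on a much finer scale than one step. It would be useful to know how much curvature emulation requires. The second is continuity of the inputs. Packing relies on integer inner products, and we do not know whether the periodic lower bound extends to the squared loss for wide two-layer networks with regular activations and exactly Gaussian inputs.

We also do not know whether the exponent $k/2$ in Theorem 4 is optimal.

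## Appendix A. Proof of Proposition 1

Since $d$ is odd, the inner product of two sign vectors is odd, and in particular nonzero. We use this fact here and in Appendix B.

**The rule.** Let $T=2d+2$ and $\rho=y$. Take registers $\omega_j$ for $j\le T$ and $\omega_{lj}$ for $l<j\le T$. The neuron identifies the current step $j$ as the least index for which $\omega_j$ reads zero. It uses multiplier $1$ for $\omega_j$, multiplier $\langle\omega_l,x_j\rangle$ for each $\omega_{lj}$, and $0$ for the other registers. After $T$ steps,
$$\omega_j=y_jx_j,\qquad \omega_{lj}=\langle\omega_l,x_j\rangle\,\omega_j ,$$
so $Z=d^2$ suffices. The readings at any $x$ determine every $\langle\omega_j,x\rangle$ and, by division, every $\langle\omega_l,x_j\rangle$ with $l<j$.

Let $\chi=\chi_{[d]}$. The inner product of two sign vectors $u,u'$ determines their Hamming distance, and hence $\chi(u)\chi(u')$. As $d$ is odd, for $j\ge2$ we have
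$$y_j=\chi(\omega_j)\chi(x_j)=[\chi(\omega_j)\chi(x)]\,[\chi(\omega_1)\chi(x)]\,[\chi(\omega_1)\chi(x_j)] .$$
The readings therefore determine $y_2,\dots,y_T$ and all inner products among $x_2,\dots,x_T,x$.

Let $\bar u\in\mathbb F_2^d$ mark the coordinates where $u$ differs from $x_2$. The inner products determine $\bar x_j\cdot\bar x_l$ and $\bar x_j\cdot\bar x$, and the labels determine $\mathbf 1_S\cdot\bar x_l$. With probability at least $1-2^{-d}$, the $2d$ vectors $\bar x_3,\dots,\bar x_T$ span $\mathbb F_2^d$. Then the system
$$\sum_jc_j(\bar x_j\cdot\bar x_l)=\mathbf 1_S\cdot\bar x_l\qquad(3\le l\le T)$$
is solvable, and every solution satisfies $\sum_jc_j\bar x_j=\mathbf 1_S$. Hence $f^\star(x)=y_2(-1)^{\sum_jc_j\bar x_j\cdot\bar x}$. Let $F$ be this function of the readings, and let $F=0$ where it is undefined.

**The activation.** Let $\Delta=\eta/(3P)$. Within distance $\Delta/10$ of each point $n\Delta$, $n\in\mathbb Z$, let $\sigma$ be affine with
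$$\sigma(n\Delta)=\frac\Delta{10}F(\mathrm{dec}(n)),\qquad \sigma'(n\Delta)=\frac{\mathrm{enc}(\mu(\mathrm{dec}(n)))+2P}{3P}.$$
Each remaining gap has length $0.8\Delta$, and its endpoint values differ by at most $0.4\Delta$. Fill it using slopes $\pm1$.

Since $1/\sqrt d=3dP\Delta$, the vector $w_0/\Delta$ represents zero registers. Each SGD step acts on $w/\Delta$ exactly as (2), so the claim holds with $a=\Delta/10$. The bound on $\kappa$ follows from $|y\sigma'|\ge1/2$. ∎

## Appendix B. Proof of Theorem 2

We implement the learner on an idealized machine, the machine by a register process, and the register process by SGD. We then choose the free signs.

### B.1 A Vector Machine

The machine has $m$ processors. Processor $i$ holds $K$ *words* $a_{i,1},\dots,a_{i,K}\in\mathbb Z^d$, and we write $\alpha_i(x)=(\langle a_{i,k},x\rangle)_{k\le K}$. Six of the words are named ref, id, in, out, bus and halt.

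Initially, $\mathrm{ref}=v$ for a common $v\in\{\pm1\}^d$, and $\mathrm{id}=\iota_iv$ for distinct integer *identifiers* with $|\iota_i|\le d^5$. All other words are zero.

A *program* is an odd function $g:\mathbb Z^K\to\{-H,\dots,H\}^K$. In one *round*, all words are replaced simultaneously:

- the word in becomes $(2+y)x$, for one fresh example common to all processors;
- the word bus becomes $A:=\sum_i a_{i,\mathrm{out}}$;
- every other word $a_{i,k}$ becomes $\mathbb E_x[g_k(\alpha_i(x))\,x]$.

**Lemma 5.** *For $H=N^8$ and some $K=O(1+s/(md\log d))$, there are a program and a function $\Phi:\mathbb Z^K\to\{\pm1\}$ such that the following hold for every initial state as above and every $f^\star\in\mathcal F$.*

*All words stay in $\{-H,\dots,H\}^d$, and ref stays equal to $v$. The word halt is zero until it becomes $v$ in all processors at once. With probability at least $1-\delta-e^{-d}$, this happens within $d^6R$ rounds, and then $\Phi(\alpha_i(x))=\hat f(x)$ for all $i$ and $x$, where $\hat f$ has error at most $\epsilon$.*

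**Proof.** Multiply all words and inputs entrywise by $v$. This preserves the dynamics and the class $\mathcal F$, so we may assume that $v=\mathbf 1$.

*Linear operations.* Reserve a constant number of words for *scalars*, meaning words of the form $\lambda\mathbf 1$. The program can recover $\lambda=\langle\lambda\mathbf 1,x\rangle/\langle\mathbf 1,x\rangle$, which is an even function of $\alpha_i(x)$.

Since $\mathbb E[\langle a,x\rangle x]=a$, one round can replace a word by any integer vector that is a rational combination of the processor's words. The coefficients may be arbitrary functions of its scalars. This covers keeping a word unchanged, exact division, computing on scalars, and branching on a program counter. The corresponding functions $g_k$ are odd. We set $g_k=0$ wherever its formula is undefined, non-integral or out of range, which preserves oddness.

*Products.* Write $\Sigma a=\langle a,\mathbf 1\rangle$. One round can also compute
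$$\Gamma(a,b):=\mathbb E[\langle a,x\rangle\langle b,x\rangle\langle\mathbf 1,x\rangle x]=\langle a,b\rangle\mathbf 1+(\Sigma a)b+(\Sigma b)a-2\,a\odot b .$$
This identity gives
$$\Gamma(a,\mathbf 1)=2(\Sigma a)\mathbf 1+(d-2)a,\qquad \Sigma\,\Gamma(a,b)=(d-2)\langle a,b\rangle+2\,\Sigma a\,\Sigma b .$$
So in $O(1)$ rounds a processor obtains the scalar $\Sigma a$, then the scalar $\langle a,b\rangle$, and then the word $a\odot b$. A copy of the word in has squared norm $d$ or $9d$, which reveals $y$ and then $x$.

*Numbering the processors.* For each integer $j\in[-d^5,d^5]$ in turn, processor $i$ sends the scalar $\mathbb 1[\iota_i=j]$ over the bus. By counting the announcements with $j\le\iota_i$, the processors obtain the distinct ranks $1,\dots,m$. All processors share the same program counter, and the ranks enter only through coefficients.

*Numbering the coordinates.* A *trial* forms the entrywise product $e$ of $\lceil\log_2d\rceil$ vectors $(x+\mathbf 1)/2$, taken from fresh examples. Each entry of $e$ equals $1$ independently, with some probability $q\in(\frac1{2d},\frac1d]$. So $e$ equals any given standard basis vector with probability $q(1-q)^{d-1}\ge1/(6d)$.

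Start with a word $\pi=0$. For $l=1,\dots,d$, repeat trials until $\Sigma e=1$ and $\langle\pi,e\rangle=0$, and then add $le$ to $\pi$. Afterwards, the basis vector numbered $l$ can be recovered by repeating trials until $\Sigma e=1$ and $\langle\pi,e\rangle=l$. Each such *search* uses $O(1)$ words. It ends within $d^3$ trials, except with probability at most $e^{-d^2/6}$.

*Running the learner.* Give each processor $\lceil s/(md\lfloor\log_2d\rfloor)\rceil$ memory words, with $\lfloor\log_2d\rfloor$ bits in each entry. An address consists of a rank, a word, a coordinate number and a bit position.

To read a bit, search for the basis vector $e$ and let the addressed processor send the inner product of $e$ with the addressed word. To write a bit, read it first and let that processor add the appropriate multiple of $e$. A fresh example is copied into memory one coordinate at a time. The learner's control state is a scalar.

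The learner sees examples $(\Pi x,y)$, where the permutation $\Pi$ is determined by earlier examples. Its target $f^\star\circ\Pi^{-1}$ belongs to $\mathcal F$. When it halts in state $q$, every processor assembles the rows of $\hat U\Pi$ in $p$ words and sets halt to $\mathbf 1$. Then $\hat f(x)=\phi_q(\hat U\Pi x)$ is a fixed function $\Phi$ of $\alpha_i(x)$.

If every search ends within $d^3$ trials, the setup, each learner step and the final assembly take $O(d^5)$ rounds each. There are polynomially many searches, so a union bound gives the stated probability. Inner and entrywise products are taken only of words with entries at most $d$ in absolute value. All words and all values of $g$ are therefore $O(d^6+dN)$, which is at most $H$. ∎

### B.2 From the Machine to Registers

Let $Q$ be the least odd integer with $Q\ge4mdH$, and set
$$M=Q^{24},\quad V=2QM,\quad T=3Md^6R,\quad J=3K+4,\quad Z=M^2T .$$
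Then $T\le N^CR$ for a universal $C$. Consider the register process (1) with
$$\rho=Q\Bigl(y-\sum_iF(\zeta_i)\Bigr),$$
where $\zeta_i=\zeta_i(x)$ denotes the readings of neuron $i$. At the first step only, the multipliers may also depend on the neuron's identifier.

**Lemma 6.** *There is a rule with $|F|\le5/(2m)$ such that the following holds for every $f^\star\in\mathcal F$, every first example and all distinct identifiers. With probability at least $1-\delta-e^{-d/2}$, up to time $T$ every $\rho$ is an integer and every register has $\ell_1$ norm at most $Z$, and there is $\tau\le T$ such that:*

*(a) After $t<\tau$ steps, the residual $f^\star(x)-\sum_iF(\zeta_i(x))$ has absolute value at least $1/2$ for all $x$. It has the form $f^\star(x)+b_0+\langle b,x\rangle$, with $|b_0|\le2$ and $\|b\|_1\le1/2$.*

*(b) After $t\ge\tau$ steps, $\sum_iF(\zeta_i(x))=\hat f(x)$ for all $x$, where $\hat f$ has error at most $\epsilon$.*

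**Proof.** Four registers serve as *flags*. The parity of a reading equals the parity of the sum of the register's entries, so it does not depend on $x$. When $\rho$ is odd, multiplier $1$ flips this parity, because $d$ is odd. Thus four bits can be read and reset exactly at each step. They record either that the process has not started, or a phase $c\in\mathbb Z_3$ together with one of three step types: capture, odd and even.

The other registers form three banks indexed by $\mathbb Z_3$, each with one register per word. A round in phase $c$ reads bank $c$, writes bank $c+1$ and erases bank $c+2$.

*The rule.* At the first step, $F=0$, so $\rho=Qy_1$. In bank $0$, use multiplier $2M$ for ref and $2M\iota_i$ for id. This writes $V$ times the machine's initial state, with $v=y_1x_1$. Then start a round in phase $0$.

In phase $c$, let $\alpha_k$ be the integer nearest to $1/V$ times the reading of word $k$ in bank $c$. If $\alpha_{\mathrm{halt}}\ne0$, output $\Phi(\alpha)/m$ and set all multipliers to zero. Otherwise, the round proceeds as follows.

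1. It begins with a *capture step*. The output is $F=-2/m$, so $\rho=Q(2+y)$. The register in of bank $c+1$ gets multiplier $2M$, which adds $V(2+y)x$ to it.
2. In the following steps $n=1,2,\dots$, put $\xi=(-1)^n$ and output $F=-\xi(2/m+2\alpha_{\mathrm{out}}/Q)$. In bank $c+1$, the multiplier is $0$ for in, $\xi Q$ for bus, and $\xi g_k(\alpha)$ for each other word $k$. A register of bank $c+2$ with reading $z$ gets multiplier $-\xi\,\mathrm{round}(z/(4Qd))$.
3. The round ends with the first step $n$ at which the reading of ref in bank $c+1$, divided by $\alpha_{\mathrm{ref}}$, is at least $V$. The phase then becomes $c+1$.

Apart from the flags, unspecified multipliers are zero. On readings where this description is undefined or violates the required bounds, set $F=0$ and $\mu=0$. The flags and the ref registers evolve identically in all neurons, so all neurons change phase together.

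*The invariant.* We claim that at the start of each round:

- every register of bank $c$ is at $\ell_1$ distance less than $V/2$ from $V$ times its word;
- every register of bank $c+1$ has $\ell_1$ norm at most $3Qd^4$;
- every register of bank $c+2$ has $\ell_1$ norm at most $2dHV$.

This holds for the first round. Assume that it holds for some round, and condition on the past through its capture step. For the analysis, let item 2 run for $2M$ steps regardless of the stopping test.

Bank $c$ does not change, so $\alpha=\alpha_i(x)$ exactly in neuron $i$. Since $\|A\|_1\le mdH\le Q/4$,
$$\xi\rho=Q(2+\xi y)+2\langle A,x\rangle\in[Q/2,\,4Q]. \tag{3}$$
In particular, $\rho$ is an odd integer that depends only on $n$ and the current example.

*Writing.* Consider a register of bank $c+1$ other than in, and let $a'$ be the next value of its word in the machine. The increments of this register are independent, and their entries are at most $4Q^2$ in absolute value.

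By (3), the mean of an increment is $2Qa'+\xi u$, where $u$ does not depend on $n$ and $\|u\|_\infty\le Q^2$. For bus, $u=Q^2\,\mathbb E[yx]$. For the other words, $u=Q\,\mathbb E[yg_kx]$, because $\langle A,x\rangle g_k(\alpha_i(x))\,x$ is odd in $x$ and so has mean zero. The terms $\xi u$ cancel in consecutive pairs.

By Hoeffding's inequality, a given coordinate of a given partial sum deviates from its mean by more than $M^{2/3}/(2d)$ with probability at most
$$2\exp\bigl(-M^{1/3}/(256\,d^2Q^4)\bigr)\le e^{-d^2}.$$
Also, $3Qd^4+dQ^2\le M^{2/3}/2$. By a union bound, except with probability $e^{-2d}$, all these registers satisfy
$$\|\omega^{(n)}-2Qn\,a'\|_1\le M^{2/3}\qquad(0\le n\le2M), \tag{4}$$
where $\omega^{(n)}$ is the value after step $n$.

Apply (4) to ref, where $a'=v$ and $|\alpha_{\mathrm{ref}}|\ge1$. The ratio tested at step $n$ is within $M^{2/3}$ of $2Q(n-1)$. So the round ends at a step $n$ with $|n-M|\le M^{2/3}$. At that step,
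$$\|\omega^{(n)}-Va'\|_1\le M^{2/3}(1+2QdH)<V/2 .$$
The register in is within $3Qd^4<V/2$ of its intended value.

*Erasing.* A register of bank $c+2$ evolves as $\omega\leftarrow(I-\lambda xx^\top)\omega+e$, where
$$\lambda=\frac{\xi\rho}{4Qd}\in\Bigl[\frac1{8d},\frac1d\Bigr],\qquad\|e\|_2\le2Q\sqrt d .$$
For every vector $u$,
$$\|(I-\lambda xx^\top)u\|_2^2\le\|u\|_2^2-\frac{\langle u,x\rangle^2}{8d}.$$
These matrices are therefore contractions, and $\|\omega\|_2\le2dHV+4MQ\sqrt d=\mathrm{poly}(d)$ throughout the round.

Moreover, a product of $d^3$ consecutive matrices has expected squared Frobenius norm at most $de^{-d^2/8}$. By Markov's inequality and a union bound, all such products have norm at most $e^{-d}$, except with probability $e^{-2d}$. Applying this to the last $d^3$ steps of the round gives $\|\omega\|_2\le1+2Qd^{7/2}$. Hence $\|\omega\|_1\le3Qd^4$.

*Conclusion.* The registers of bank $c$ have norm at most $dHV+V/2\le2dHV$. So the invariant holds for the next round, except with probability $e^{-d}$.

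Whether a step is a capture step is decided before its example is drawn, so the captured examples are independent and uniform. Each round takes at most $2M+1$ steps. Lemma 5 and a union bound over $d^6R$ rounds give the stated probability, with $\tau$ the step that ends the last round.

Part (a) follows from (3) and the description of the first step and the capture steps. After time $\tau$ the registers do not change and $\rho\in\{0,\pm2Q\}$, which gives (b). Finally, the bank registers have $\ell_1$ norm at most $M^2$, and the flags have $\ell_1$ norm at most $4QdT$. ∎

### B.3 From Registers to SGD

Set
$$\vartheta=\frac1{16dT},\qquad\nu=\frac{\vartheta^2}{8N^4},\qquad\gamma=\frac{\nu}{d^5}.$$
Let $\Delta=12d$ in regime (L), and $\Delta=\gamma/(36\,dTPQ)$ in regime (S). In regime (S), the initialization grid is $P\Delta\mathbb Z$. Put
$$G_1=\max(1,12/\Delta),\qquad\eta=3PQ\Delta/G_1 .$$
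In regime (S), both $P\Delta$ and $\eta GT$ are at most $\gamma\le d^{-2}$, as required.

Let $h$ be the largest number such that $\Delta/(4h)$ is an integer and
$$(T+1)\,d\,(\eta mG_1^2+mG_1)\,h\le\min(\gamma/3,\ \Delta/8). \tag{5}$$
Let $D=2d+4dT\eta G_1$. For $B$-bit SGD, use a format with range $[-D,D]$ and resolution at most $h$. Each of $P$, $D$ and $1/h$ is $d^{O(J)}$. Hence $B=O(J\log d)=O(\log d+s/(md))$ suffices.

**The activation.** For $n\in\mathbb Z$, call $[n\Delta-\Delta/4,\,n\Delta+\Delta/4)$ the $n$-th *plateau*. Cut each plateau into *teeth* of length $h$, and each tooth into $4P$ equal half-open *cells*.

A tooth with left endpoint $z$ has identifier $\lfloor d^4z\rfloor$, clipped to $[-d^5,d^5]$. For a tooth in the $n$-th plateau, let $\Psi=\mathrm{enc}(\mu(\mathrm{dec}(n)))$, where the rule uses this identifier if it needs one. Choose $2P-\Psi$ of the tooth's cells uniformly at random, independently across teeth. Give the chosen cells and the remaining $2P+\Psi$ cells, respectively, the slopes
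$$G_1\frac{\Psi+2P}{3P}\qquad\text{and}\qquad G_1\frac{\Psi-2P}{3P}.$$

The slopes within a tooth sum to zero. So the slope of each cell has mean zero, and we may set $\sigma=F(\mathrm{dec}(n))$ at every tooth endpoint of the $n$-th plateau. On that plateau, $|\sigma-F(\mathrm{dec}(n))|\le G_1h$.

The values on adjacent plateaus differ by at most $5/m\le G_1\Delta/2$. Join them by a zigzag with slopes $\pm G_1$ that meets the straight connecting segment at all multiples of $h$. By (5), $mG_1h\le\gamma$, so $\sigma$ is regular for every outcome of the random choices. It has $2^{O(B)}$ pieces on $[-D,D]$.

Let $\iota_i$ be the identifier of the tooth containing the first preactivation of neuron $i$. Run the register process with these identifiers, on the same examples as SGD.

**Lemma 7.** *Suppose that $\|\tilde w_i\|_1\le d$ for all $i$, and that the event in Lemma 6 occurs. Then for every outcome of the random choices in $\sigma$ and every $t\le T$:*

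*(a) For all $i$, $\|w_{i,t}\|_1\le D$. For all $i$ and $x$, the preactivation $\langle w_{i,t},x\rangle$ lies in a plateau whose index $n$ satisfies $\mathrm{dec}(n)=\zeta_i(x)$. In particular, $|f_{W_t}(x)-\sum_iF(\zeta_i(x))|\le mG_1h\le\gamma$.*

*(b) If $\langle w_{i,t},x\rangle$ and $\langle w_{j,t},x'\rangle$ lie in the same tooth, then $|\langle\tilde w_i,x\rangle-\langle\tilde w_j,x'\rangle|\le3\gamma$.*

**Proof.** Let $w_i^\circ$ be the initialization before any $B$-bit rounding. We show by induction that
$$w_{i,t}=w_i^\circ+\Delta\Omega_{i,t}+e_{i,t},\qquad\|e_{i,t}\|_1\le(t+1)\,d\,(\eta mG_1^2+1)\,h,$$
where $\Omega_{i,t}$ represents the registers of neuron $i$. This holds at $t=0$ with $\Omega_{i,0}=0$. By (5), the error bound is at most $\min(\gamma/3,\Delta/8)$.

Assume the decomposition at time $t$. In regime (L), $|\langle w_i^\circ+e_{i,t},x\rangle|\le d+1<\Delta/4$, so the plateau has index $\langle\Omega_{i,t},x\rangle$. In regime (S), $\langle w_i^\circ,x\rangle$ is a multiple of $P\Delta$, so the index is congruent to $\langle\Omega_{i,t},x\rangle$ modulo $P$. In both cases it decodes to $\zeta_i(x)$.

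The residual at the next step is therefore within $mG_1h$ of $\rho/Q$. Since $\eta(\rho/Q)\sigma'=\Delta\rho(\Psi\pm2P)$, the SGD update is $\Delta$ times the update (2), up to an error of $\eta mG_1^2h$ per coordinate. Rounding adds at most $h$ per coordinate. This completes the induction.

Each update has $\ell_1$ norm at most $4d\eta G_1$, which gives $\|w_{i,t}\|_1\le D$ and proves (a).

For (b) in regime (L), the two preactivations have the same plateau index and differ by at most $h$. Their Gaussian parts therefore differ by at most $h+2\gamma/3\le3\gamma$. In regime (S),
$$\|w_{i,t}-\tilde w_i\|_1\le dP\Delta+4dT\eta G_1+(T+1)dh\le\gamma,$$
so they differ by at most $h+2\gamma\le3\gamma$. ∎

### B.4 Choosing the Signs

Consider vectors $w$ with $\|w\|_1\le D$ whose preactivations all lie in plateaus. Let $I_w(x)$ be the tooth containing $\langle w,x\rangle$, and let $s_w(x)=\sigma'(\langle w,x\rangle)/G_1$.

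Call $w$ *spread* if $\Pr_{x,x'}[I_w(x)=I_w(x')]\le\nu$ for independent $x,x'$. Call a pair of spread vectors $w,w'$ *separated* if $\Pr_x[I_w(x)=I_{w'}(x)]\le\nu$. Let $\mathcal Q$ consist of the functions $x_k$, $x_kx_l$ and $f(x)x_k$, for $k,l\in[d]$ and $f\in\mathcal F$.

**Lemma 8.** *For some outcome of the random choices in $\sigma$, every spread $w$, every $q\in\mathcal Q$ and every separated pair $w,w'$ satisfy*
$$|\mathbb E_x[s_w\,q]|\le\vartheta,\qquad|\mathbb E_x[s_ws_{w'}]|\le2\vartheta .$$

**Proof.** Fix $w$, $w'$ and $q$. The slopes have mean zero and are independent across teeth. So $\mathbb E_x[s_wq]$ has mean zero, and the mean of $\mathbb E_x[s_ws_{w'}]$ is at most $\nu\le\vartheta$ in absolute value.

Let $p_I=\Pr_x[I_w(x)=I]$, and define $p'_I$ likewise for $w'$. Resampling tooth $I$ changes the first quantity by at most $2p_I$, and the second by at most $2(p_I+p'_I)$. As the vectors are spread, the squares of these bounds sum to at most $16\nu$. By McDiarmid's inequality, each quantity deviates from its mean by more than $\vartheta$ with probability at most $2e^{-\vartheta^2/(8\nu)}=2e^{-N^4}$.

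These quantities depend on $w$ only through the map sending $x$ to the cell containing $\langle w,x\rangle$. That map is determined by the membership of $w$ in $n_0\le2^d(8PD/h+1)$ fixed half-spaces. By the Sauer–Shelah lemma, there are at most $(n_0+1)^{d+1}$ such maps. Since $J=O(N)$, this number is $\exp(O(N^2\log N))$. Also, $|\mathcal Q|=\exp(O(N))$. A union bound over pairs of maps and over $\mathcal Q$ proves the lemma. ∎

### B.5 Proof of the Theorem

Fix $\sigma$ as in Lemma 8. We need three events concerning the initialization and the first example. Each fails with probability $O(d^{-2})$.

First, $\|\tilde w_i\|_1\le d/2$ for all $i$, by Gaussian concentration.

Second, the identifiers are distinct. Given $x_1$, the values $\langle\tilde w_i,x_1\rangle$ are independent standard Gaussians. With probability $1-O(d^{-2})$, they are more than $2d^{-4}$ apart. On the first event, each is at most $d/2$ in absolute value and is within $2\gamma$ of the left endpoint of the tooth that defines $\iota_i$. So no clipping occurs and the identifiers differ.

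Third, for all $i$ and all $j\ne i$,
$$\Pr_{x,x'}\bigl[|\langle\tilde w_i,x-x'\rangle|\le3\gamma\bigr]\le\nu,\qquad\Pr_x\bigl[|\langle\tilde w_i-\tilde w_j,x\rangle|\le3\gamma\bigr]\le\nu .$$
For fixed $x\ne x'$, both inner products are Gaussian with variance at least $4/d$. Each of these at most $d^2$ probabilities therefore has expectation at most $2^{-d}+2\gamma\sqrt d$. Markov's inequality and a union bound give the claim.

With probability at least $1-\delta-1/d$, these three events and the event in Lemma 6 all occur. Conclusion 1 then follows from Lemmas 6(b) and 7(a).

Now let $t<\tau$. By Lemma 7(b) and the third event, the rows of $W_t$ are spread and pairwise separated. Write $\mathbf s(x)=(s_{w_{i,t}}(x))_{i\le m}$ and $r(x)=f^\star(x)-f_{W_t}(x)$, so that $\nabla_{Wx}\ell=-G_1r\,\mathbf s$.

The matrix $\mathbb E[\mathbf s\mathbf s^\top]$ has diagonal entries at least $1/4$. By Lemma 8, its off-diagonal entries are at most $2\vartheta\le1/(8m)$ in absolute value. Its least eigenvalue is thus at least $1/8$. By Lemmas 6(a) and 7(a), $r(x)^2\ge1/5$ for all $x$. Hence
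$$\kappa_\tau\le\frac{16\,G_1^2m}{G_1^2/40}=640\,m,$$
which is conclusion 2.

Finally, $r$ is uniformly within $\gamma$ of $f^\star(x)+b_0+\langle b,x\rangle$, where $|b_0|\le2$ and $\|b\|_1\le1/2$. By Lemma 8, each entry $-G_1\mathbb E[r\,\mathbf s_i\,x_k]$ of $\nabla\mathcal L(W_t)$ is at most $G_1(3.5\,\vartheta+\gamma)\le5G_1\vartheta$ in absolute value. So $\|\nabla\mathcal L(W_t)\|_F\le5G_1\vartheta\sqrt{md}\le G/T$, which is conclusion 3. ∎

## Appendix C. Proofs for Section 5

The classes $\{\pm\chi_S\}$ and $\{\pm\chi_S:|S|=k\}$ are closed under signed permutations. Each member has the form $\cos\bigl(\frac\pi2(\langle\mathbf 1_S,x\rangle+q)\bigr)$ with $q\in\{0,1,2,3\}$. It is therefore a valid hypothesis with $p=1$. Two distinct members agree on at most half of the cube.

**Proof of Theorem 3(a).** Store $3d$ examples and find a consistent signed parity by Gaussian elimination. Some wrong hypothesis is consistent with probability at most $2^{d+1-3d}\le1/d$. This learner uses $s=O(d^2)$ bits and has polynomial size and running time. Apply Theorem 2. ∎

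**Proof of Theorem 3(b).** We use Theorem 1 of Raz (2016), which states the following. For every $c<1/20$ there is $\alpha_0>0$ such that, for uniformly random $S$, any algorithm that reads a stream of at most $2^{\alpha_0d}$ uniform examples of $\chi_S$ using at most $cd^2$ bits of memory outputs $S$ with probability $O(2^{-\alpha_0d})$. The algorithm is modeled as a branching program, so its computation on each example is unrestricted.

Fix $t\le2^{\alpha_0d}$, and consider the following algorithm. It runs $B$-bit SGD for $t$ steps, which takes $mdB\le d^2/25$ bits. If $f_{W_t}\ne0$, it then outputs each set $S'$ with probability
$$p_t(S')=\frac{\mathbb E_x[f_{W_t}\chi_{S'}]^2}{\|f_{W_t}\|_{L_2}^2}.$$
These probabilities sum to one by Parseval's identity. If $f_{W_t}=0$, it outputs an arbitrary set, and we put $p_t=0$.

Averaging Raz's bound over the algorithm's internal randomness gives $\mathbb E[p_t(S)]=O(2^{-\alpha_0d})$. Let $\alpha=\alpha_0/5$. By Markov's inequality and a union bound, the probability that $p_t(S)>2^{-2\alpha d}$ for some $t\le2^{\alpha d}$ is $O(2^{-2\alpha d})$, which is at most $2^{-\alpha d}$. ∎

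**Proof of Theorem 4.** We use the standard idea of guessing blocks that contain the support, as in Buhrman, García-Soriano and Matsliah (2010). Let $b=\lceil\sqrt{md}\rceil$, and split the coordinates into at most $2\sqrt{d/m}$ blocks of size at most $b$.

For each $k$-tuple of blocks, draw $3kb$ fresh examples and keep only their labels and their coordinates in those blocks. Use Gaussian elimination to look for a consistent signed parity on these coordinates. Halt with the first one found.

Some tuple covers $S$, so the learner halts. For each tuple, a wrong hypothesis is consistent with probability at most $2^{kb+1-3kb}$. Since $b\ge\sqrt d$, the total failure probability is at most $1/d$.

The learner uses $s=O(k^2b^2+d)=O_k(md)$ bits, including the tuple counter. For large $d$, its size and its time per tuple are at most $d^{C'}$, where $C'$ does not depend on $k$. Hence $R\le2^kd^{C'}(d/m)^{k/2}$, and Theorem 2 gives the result. ∎
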